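\documentclass[10pt, a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsfonts,amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{enumerate}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\ee}{\varepsilon}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\calE}{\mathcal E}
\newcommand{\calL}{\mathcal L}
\newcommand{\calP}{\mathcal P}
\newcommand{\calQ}{\mathcal Q}
\newcommand{\calT}{\mathcal T}
\newcommand{\calX}{\mathcal X}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\GRO}{\mathrm{GRO}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\inter}{int}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\ent}{ent}

\newtheorem{example}{Example}
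\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}
\title{The minimax regret of e-values for testing the mean\\ of a bounded random vector}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the REGROW criterion for testing, from $n$ observations in a compact set $\calX\subset\R^d$, that the mean equals a given interior point of the convex hull of $\calX$, against all i.i.d.\ alternatives with a different mean. For $n=1$, the optimal bet is a Minkowski centre of the set of valid bets. For every $n$, and whatever the shape of $\calX$, the minimax regret lies between $\frac d2\log(n/d^2)-d$ and $\frac d2\log(1+n/d)+10d$. Up to a multiple of $d$, simplices attain the upper bound and, for $n\geq d^2$, centred Euclidean balls attain the lower bound. The upper bound comes from an analogue of the Dirichlet$(1/2)$ prior on an arbitrary convex body. It holds for every data sequence and applies to any compact convex set of bets against $d$ linear constraints, where the standard general guarantee loses a factor of order $n^d$ in the e-value instead of $n^{d/2}$. The proof rests on a second-derivative estimate for the toric K\"ahler--Einstein equation.
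\end{abstract}

Keywords: \emph{e-variable; relative growth rate; multivariate mean testing; universal portfolio; convex body.}

\section{Introduction}
An \emph{e-variable} for a null hypothesis $\calP$ is a non-negative statistic whose expectation is at most $1$ under every member of $\calP$. It can be read as the payoff of a bet against the null, and its quality under an alternative $Q$ is usually measured by the expected logarithm of that payoff; see \citet{ramdas2025}. When $Q$ is unknown, the \emph{REGROW} criterion of \citet{grunwald2024} selects the e-variable whose largest shortfall, relative to an oracle who knows $Q$, is smallest. We call this smallest shortfall the \emph{minimax regret}. A general dual expression for it is given by \citet{ram2026}.

\citet{arnold2026} solved the REGROW problem for one observation of a bounded real random variable. They proposed two continuations. One is to treat several linear constraints, as in testing a multivariate mean or a mean with bounded variance. The other is to treat several observations, where they suggest that Jeffreys-type mixtures of bets may be relevant. We take up both questions together.

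With $d$ constraints, the valid bets form a convex set $L\subset\R^d$. If $L$ is a simplex, the Dirichlet$(1/2)$ mixture has regret $\frac d2\log n+O(1)$ on every data sequence, and this rate is optimal \citep{cover1996,ordentlich1998}. This case underlies the confidence sequences of \citet{orabona2024} and \citet{ryu2024}. It extends to a polytope by triangulation, at a cost that grows with the number of simplices. For a general convex body, the best guarantee we know of is that of the uniform prior, whose leading term is $d\log n$ \citep{cover1991,blum1999,hazan2007}. In the form $d\log(n+1)+1$, it is the usual tool for moment-constrained hypotheses \citep{agrawal2021}. The difficulty is at the boundary of $L$. A good prior must put extra mass near corners and strongly curved regions, and a convex body can have such features at infinitely many places and scales.

\textbf{Main contribution.} We construct, on every convex body in $\R^d$, a prior whose mixture has regret at most $\frac d2\log(1+n/d)+10d$ for all $n$ and all data (Theorem~\ref{thm:prior}). Up to a multiple of $d$, no set of bets is therefore harder than the simplex. As $n\to\infty$, a variant of the prior comes within $0.2d+0.35$ of the minimax value for the simplex, uniformly over all bodies.

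For testing the mean of a bounded vector against the two-sided alternative, this determines the minimax regret as $\frac d2\log n+O(d\log d)$, uniformly in the sample space. We also show that the $d\log d$ term really depends on the geometry, with simplices and Euclidean balls at the two extremes, and we solve the single-round problem exactly (Theorem~\ref{thm:regrow}).

The main step is to bound the total mass of the unnormalised prior. For this we use the solution of the toric K\"ahler--Einstein equation on $L$ \citep{wang2004,berman2013}, whose use in convex geometry goes back to \citet{klartag2014}. We show that its Hessian controls all non-negative affine functions on $L$ at once. To handle the boundary we combine the Blaschke--Santal\'o inequality with its reverse, an idea that \citet{naszodi2020} used to approximate convex bodies by polytopes.

\textbf{Notation and definitions.} A \emph{convex body} is a compact convex subset of $\R^d$ with non-empty interior. For such a set $L$, we write $h_L(u)=\max_{\alpha\in L}\ip u\alpha$ for its support function and $L^\circ=\{u\mid h_L(u)\leq1\}$ for its polar. The Euclidean norm is $|\cdot|$, Lebesgue measure is $\vol$, differential entropy is $\ent$, and $\preceq$ is the positive semidefinite order. The set of Borel e-variables for $\calP$ is $\calE(\calP)$, and $\delta_x$ is the point mass at $x$. Logarithms are natural.

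\section{Preliminaries}\label{sec:prelim}
Let $\calX\subset\R^d$ be compact and let $\mu_0\in\inter\conv\calX$. Among Borel probability measures on $\calX$, consider
$$\calP=\{P\mid\E_P[X]=\mu_0\}\qquad\text{and}\qquad\calQ=\{Q\mid\E_Q[X]\neq\mu_0\}\,.$$
The \emph{coin-betting e-variables} and the \emph{betting set} are
\begin{equation}\label{eq:L}
E_\alpha(x)=1+\ip{\alpha}{x-\mu_0}\,,\qquad \alpha\in L=\{\alpha\in\R^d\mid E_\alpha\geq0\text{ on }\calX\}\,.
\end{equation}
Our assumptions make $L$ a convex body. We use two known facts. First, every $E\in\calE(\calP)$ is pointwise dominated by some $E_\alpha$ with $\alpha\in L$ \citep{clerico2024,larsson2025}. Second, since $\calP$ is convex and weakly compact, the optimal growth rate under any $Q$ equals its divergence from $\calP$ \citep{ram2026}. Together they give
\begin{equation}\label{eq:gro}
\GRO(Q):=\sup_{E\in\calE(\calP)}\E_Q[\log E]=\max_{\alpha\in L}\E_Q[\log E_\alpha]=\min_{P\in\calP}\KL(Q\|P)\,.
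\end{equation}

With $n$ observations, the null may say that the data are i.i.d.\ with mean $\mu_0$, or only that each observation has conditional mean $\mu_0$ given the past; see \citet{clerico2026} for the latter. Our results cover both. Let $\calP_n$ be any family of laws on $\calX^n$ that contains $P^n$ for all $P\in\calP$, and whose members all satisfy the conditional constraint. The wealth
$$W_n(\alpha)=\prod_{t=1}^nE_\alpha(X_t)$$
of a constant bet is an e-variable for $\calP_n$, and so is any mixture $\int W_n\dd\pi$. Moreover, $\E_{Q^n}[\log E]\leq n\KL(Q\|P)$ for all $E\in\calE(\calP_n)$ and $P\in\calP$. By \eqref{eq:gro}, the optimal growth rate under $Q^n$ is thus $n\GRO(Q)$. The minimax regret, which is the negative of the REGROW value, is
\begin{equation}\label{eq:Rn}
R_n=\inf_{E\in\calE(\calP_n)}\sup_{Q\in\calQ}\big(n\GRO(Q)-\E_{Q^n}[\log E]\big)\,.
\end{equation}
An e-variable attaining the infimum is called a REGROW e-variable.

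We bound $R_n$ through a pathwise quantity. For a probability measure $\pi$ on a convex body $L$, let
\begin{equation}\label{eq:reg}
\Reg_n(\pi)=\sup_{f_1,\dots,f_n}\log\frac{\max_{\alpha\in L}\prod_{t=1}^nf_t(\alpha)}{\int_L\prod_{t=1}^nf_t\dd\pi}\,,
\end{equation}
where the $f_t$ range over the non-zero affine functions that are non-negative on $L$. Since $\alpha\mapsto E_\alpha(x)$ is such a function, \eqref{eq:gro} implies $R_n\leq\Reg_n(\pi)$ for every $\pi$ on the betting set.

\begin{example}[Testing a multinomial]\label{ex:mult}
Let $\calX$ consist of the $d+1$ vertices of a simplex. Then $\calP$ has a single element $P$, and $\alpha\mapsto E_\alpha\cdot P$ identifies $L$ with the set of all distributions on $\calX$. On a constant data sequence, the uniform prior has regret $\log\binom{n+d}{d}\sim d\log n$, because it gives too little mass to the corners of $L$. The Dirichlet$(1/2)$ prior corrects this. The smallest pathwise regret of any betting strategy is \citep{ordentlich1998}
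\begin{equation}\label{eq:mult}
\frac d2\log\frac n2+\log\frac{\Gamma(1/2)}{\Gamma((d+1)/2)}+o(1)\ \geq\ \frac d2\log\frac{en}{d}-\frac12\log2+o(1)\,,\qquad n\to\infty\,.
\end{equation}
\end{example}

For $d=1$ the betting set is an interval, and hence always a simplex. For $d\geq2$, every convex body with the origin in its interior occurs in \eqref{eq:L}.

\section{REGROW e-variables for multivariate mean testing}\label{sec:results}
The \emph{Minkowski asymmetry} $s(L)$ is the least $s>0$ such that $\alpha-L\subseteq s(L-\alpha)$ for some $\alpha\in L$. The points $\alpha$ achieving it are the \emph{Minkowski centres} of $L$. One has $1\leq s(L)\leq d$, with $s(L)=1$ exactly for centrally symmetric bodies and $s(L)=d$ exactly for simplices \citep{grunbaum1963}.

\begin{theorem}\label{thm:regrow}
Let $\calX\subset\R^d$ be compact, let $\mu_0\in\inter\conv\calX$, and define $L$ and $R_n$ by \eqref{eq:L} and \eqref{eq:Rn}.
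\begin{enumerate}[(a)]
\item We have $R_1=\log(1+s(L))$. For $\alpha\in L$, $E_\alpha$ is a REGROW e-variable if and only if $\alpha$ is a Minkowski centre of $L$.
\item For every $n\geq1$,
$$\frac d2\log\frac{n}{d^2}-d\ \leq\ R_n\ \leq\ \frac d2\log\Big(1+\frac nd\Big)+10d\,.$$
\item If $\conv\calX$ is a simplex, then $R_n\geq\frac d2\log(n/d)-2d$ for every $n\geq1$. If $\calX$ is a Euclidean ball centred at $\mu_0$, then $R_n\leq\frac d2\log(n/d^2)+7d$ for every $n\geq d^2$.
\end{enumerate}
\end{theorem}

For $d=1$, part (a) says that the optimal bet is the midpoint of the betting interval, which recovers the REGROW formula in Theorem~1(c) of \citet{arnold2026}. The upper bound in (b) follows from the next theorem, which is our main result.

\begin{theorem}\label{thm:prior}
Let $L\subset\R^d$ be any convex body.
\begin{enumerate}[(a)]
\item There is a probability measure $\pi$ on $L$ such that, for all $n\geq1$,
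$$\Reg_n(\pi)\leq\frac d2\log\Big(1+\frac nd\Big)+10d\,.$$
\item For each $\eta>0$ there is a probability measure $\pi_\eta$ on $L$ such that, for all $n\geq n_0(d,\eta)$,
$$\Reg_n(\pi_\eta)\leq\frac d2\log\frac{4n}{d}+\eta\,.$$
The threshold $n_0(d,\eta)$ does not depend on $L$.
\end{enumerate}
\end{theorem}

\noindent\emph{Proof sketch for (a).} The statement is affine invariant, so let $L$ have volume $1$ and barycentre $0$. Up to positive factors, the functions in \eqref{eq:reg} are then $f_u(\alpha)=1-\ip u\alpha$ with $u\in L^\circ$. For $\alpha\in\inter L$, define
\begin{equation}\label{eq:DMT}
\begin{gathered}
D(\alpha)=\min_{u\in L^\circ}f_u(\alpha)\,,\qquad M(\alpha)=\{v\mid|\ip uv|\leq f_u(\alpha)\text{ for all }u\in L^\circ\}\,,\\
\calT(\alpha)=\{T\succ0\mid u^\top Tu\leq f_u(\alpha)\text{ for all }u\in L^\circ\}\,.
\end{gathered}
\end{equation}
Here $D$ measures depth, as $\{D\geq t\}=(1-t)L$, and $M(\alpha)=(L-\alpha)\cap(\alpha-L)$ is the centred Macbeath region. The prior has density proportional to
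\begin{equation}\label{eq:w}
w(\alpha)=\frac1{Z(\alpha,D(\alpha))}\,,\qquad\text{where}\qquad Z(\alpha,\ee)=\sup_{T\in\calT(\alpha)}\int_{M(\alpha)/\sqrt\ee}e^{-z^\top T^{-1}z/2}\dd z\,.
\end{equation}
On an interval, $w$ is proportional to the inverse square root of the distance to the nearer endpoint.

Shrink the best bet towards the origin by a fraction $\ee\approx d/n$, obtaining a point $a$. Then perturb $a$ by a truncated Gaussian with covariance of order $\ee T$, where $T\in\calT(a)$. The definition of $\calT$ ensures that the two operations together cost only about $\ee$ per round. The perturbation has size $\sqrt\ee$, so the mixture with weight $w$ retains a fraction of order $\ee^{d/2}$ of the best wealth.

It remains to show that $\int_Lw\leq e^{O(d)}$. Let $\psi$ solve $\det\nabla^2\psi=e^{-\psi}$ with $\nabla\psi(\R^d)=\inter L$. A maximum principle gives $\nabla^2\psi(y)\in\calT(\nabla\psi(y))$. If the truncation to $M(\alpha)$ is ignored, this bounds $\int_L w$ by $(2\pi)^{-d/2}\int e^{-\psi/2}$, which is at most $2^d$ by the functional Blaschke--Santal\'o inequality. The reverse Santal\'o inequality accounts for the truncation. Complete proofs of both theorems are in the Supplement.\hfill$\square$

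\vspace{0.2cm}

Apart from $\eta$ and the $o(1)$ term, the bound in (b) exceeds the multinomial value \eqref{eq:mult} by at most $\frac d2\log(4/e)+\frac12\log2<0.2d+0.35$. Theorem~\ref{thm:prior} does not mention the sample space, so it also covers unbounded observations and inequality constraints.

\begin{corollary}\label{cor:general}
Let $X_1,X_2,\dots$ take values in a measurable space, let $g=(g_1,\dots,g_d)$ be a measurable map into $\R^d$, and let $J\subseteq\{1,\dots,d\}$. Suppose that each $g_j(X_t)$ is integrable, with conditional mean given the past at most $0$ for $j\in J$ and equal to $0$ for $j\notin J$. Let $L$ be a non-empty compact convex set of vectors $\alpha$ with $\alpha_j\geq0$ for $j\in J$ and $1+\ip\alpha g\geq0$. Then
\begin{equation}\label{eq:eprocess}
e^{-10d}\Big(1+\frac nd\Big)^{-d/2}\max_{\alpha\in L}\prod_{t=1}^n\big(1+\ip{\alpha}{g(X_t)}\big)\,,\qquad n\geq1\,,
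\end{equation}
is bounded above by a non-negative supermartingale starting at $1$. In particular, it is an e-process.
\end{corollary}
\begin{proof}
For fixed $\alpha$ the product is such a supermartingale, which settles the case where $L$ is a point. Otherwise, mix the products with the prior from Theorem~\ref{thm:prior}(a), applied in the affine hull of $L$, and note that the bound increases with the dimension.
\end{proof}

Computing \eqref{eq:eprocess} takes one concave maximisation and does not require the prior. For a real mean with bounded variance we have $d=2$, and the e-value is within a factor $O(n)$ of the best wealth in hindsight, compared with the guarantee $O(n^2)$ for the uniform prior.

\begin{remark}\label{rem:ball}
Mixtures of constant bets are always optimal up to $O(d\log d)$, but not always up to $O(d)$. Let $\calX$ be the unit ball, $\mu_0=0$ and $d\geq2$, so that $L=\calX$. Against $\delta_x$ with $|x|=1$, the mixture with prior $\pi$ has regret $-\log\int\big((1+\ip\alpha x)/2\big)^n\dd\pi(\alpha)$. The average of the integrand over the unit sphere is largest when $|\alpha|=1$. It is then the $n$th moment of a Beta$(k,k)$ variable with $k=(d-1)/2$, namely
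$$\prod_{t=0}^{n-1}\frac{k+t}{2k+t}\leq\Big(1+\frac n{2k}\Big)^{-k}\,.$$
At $n=d^2$, every mixture thus has worst-case regret at least $\frac{d-1}2\log d$, whereas $R_n\leq7d$.
\end{remark}

The alternatives behind the lower bounds have a geometric description. They are the tilts $E_\alpha\cdot P$ of one finitely supported $P\in\calP$. For a simplex, $P$ sits on the vertices. In general, its atoms correspond to points where $L$ touches its largest inscribed ellipsoid. For $d=1$ both choices give the distributions on the two endpoints.

\section{Discussion}
We have shown that the regret guarantee of the Dirichlet$(1/2)$ portfolio holds on every convex body, up to a constant per dimension. This confirms, for the two-sided alternative, the suggestion of \citet{arnold2026} that Jeffreys-type mixtures approximate multi-round REGROW e-variables. Remark~\ref{rem:ball} shows the limit of that approximation. Regret bounds are also the input to the log-optimality results of \citet{waudbysmith2025}.

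Theorem~\ref{thm:prior} applies outside testing as well. It bounds the coding regret of any family of densities parametrised affinely by a convex body. It also applies to online estimation of a quantum state with logarithmic loss \citep{zimmert2022}, where $L$ is the set of $m\times m$ density matrices and $d=m^2-1$.

Several limitations remain. For $n\geq2$ we bound the REGROW value but do not identify an exact optimiser. Our upper bounds hold for every smaller alternative, such as one with a prescribed mean, while the lower bounds use the two-sided alternative. The constant $10$ has not been optimised, and for moderate $n$ the bound for the uniform prior is numerically smaller than that of Theorem~\ref{thm:prior}(a). Averaging the two priors gives the better bound at a cost of $\log2$. Finally, Theorem~\ref{thm:regrow}(a) shows that simplices are exactly the hardest case when $n=1$. We do not know whether this is so for every $n$.

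\clearpage
\begin{center}{\LARGE\bfseries Supplementary Material}\end{center}
\appendix

\section{Tools from convex geometry}
We first state the published results on which the proofs depend.

\begin{proposition}[\citealp{berman2013}, Theorem~1.1; \citealp{klartag2014}, Theorem~1]\label{prop:KE}
Let $L\subset\R^d$ be a convex body with volume $1$ and barycentre $0$. There is a smooth convex function $\psi:\R^d\to\R$ such that $\nabla\psi$ is a diffeomorphism onto $\inter L$ and
\begin{equation}\label{eq:KE}
\det\nabla^2\psi=e^{-\psi}\,.
\end{equation}
Its Hessian is bounded: $\tr\nabla^2\psi\leq2\max_{\alpha\in L}|\alpha|^2$.
\end{proposition}

\begin{proposition}\label{prop:tools}
The following statements hold in $\R^d$.
\begin{enumerate}[(i)]
\item \citep{artstein2004} If $\psi$ is convex and $e^{-\psi}$ is a probability density with mean $0$, then the Legendre transform $\psi^*$ satisfies $\int e^{-\psi^*}\leq(2\pi)^d$.
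\item (\citealp{bourgain1987}, with the constant of \citealp{kuperberg2008}) Every convex body $N=-N$ satisfies $\vol(N)\vol(N^\circ)\geq\pi^d/d!$.
\item \citep{brascamp1976} A Gaussian vector with covariance $T$, conditioned to lie in a convex body, has covariance $\preceq T$.
\item (John's theorem; see \citealp{ball1992}) If the unit ball is the ellipsoid of largest volume in a convex body $L$, there are finitely many distinct unit vectors $u_i\in\partial L$ and weights $c_i>0$ with $\sum_ic_iu_i=0$ and $\sum_ic_iu_iu_i^\top=I_d$. In particular, $\sum_ic_i=d$.
\end{enumerate}
\end{proposition}

We also use the Brunn--Minkowski inequality, Pr\'ekopa's theorem that marginals of log-concave functions are log-concave, and the fact that Gaussians maximise entropy for a given covariance. The next lemma follows the comparison of volumes and entropies of sums in \citet{bobkov2012}.

\begin{lemma}\label{lem:sum}
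Let $A_1,A_2,A_3\subset\R^d$ be convex bodies, and let $\Sigma_i$ be the covariance of the uniform distribution on $A_i$. Then
$$\vol(A_1+A_2+A_3)\leq(27/4)^d(2\pi e)^{d/2}\det(\Sigma_1+\Sigma_2+\Sigma_3)^{1/2}\,.$$
\end{lemma}
\begin{proof}
Let $A=A_1+A_2+A_3$, and let $\rho$ be the density of the sum of three independent uniform vectors on the $A_i$. Its values are proportional to the volumes of parallel $2d$-dimensional sections of $A_1\times A_2\times A_3$. By Brunn--Minkowski, $\rho^{1/(2d)}$ is concave on $A$. If $x_0$ maximises $\rho$, it follows that $\rho\geq t^{2d}\rho(x_0)$ on $tx_0+(1-t)A$ for $t\in[0,1]$. Hence
$$1=\int\rho\geq\rho(x_0)\vol(A)\int_0^1 2d\,t^{2d-1}(1-t)^d\dd t=\rho(x_0)\vol(A)\binom{3d}{d}^{-1}.$$
Now use $\binom{3d}d\leq(27/4)^d$ and $1/\rho(x_0)\leq e^{\ent(\rho)}\leq(2\pi e)^{d/2}\det(\Sigma_1+\Sigma_2+\Sigma_3)^{1/2}$.
\end{proof}

\section{The K\"ahler--Einstein potential}\label{app:KE}
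In this section and the next, $L$ has volume $1$ and barycentre $0$, $f_u(\alpha)=1-\ip u\alpha$, and $D$, $M$, $\calT$, $Z$, $w$ are given by \eqref{eq:DMT} and \eqref{eq:w}.

Take $\psi$ from Proposition~\ref{prop:KE}. By \eqref{eq:KE}, $\int e^{-\psi}=\vol(L)=1$. Being convex, $\psi$ therefore grows at least linearly at infinity. Translating its argument, we may assume that $e^{-\psi}$ has mean $0$. Let $\Phi=\psi^*$. On $\inter L$, the map $\nabla\Phi$ is the inverse of $\nabla\psi$, and $\nabla^2\Phi(\alpha)^{-1}=\nabla^2\psi(\nabla\Phi(\alpha))$.

The next estimate links $\psi$ to betting. Its proof is a maximum principle in the style of the Schwarz lemma of \citet{yau1978}.

\begin{lemma}\label{lem:key}
For every $\alpha\in\inter L$, we have $\nabla^2\Phi(\alpha)^{-1}\in\calT(\alpha)$. Equivalently,
$$u^\top\nabla^2\psi(y)\,u\leq1-\ip{u}{\nabla\psi(y)}\qquad\text{for all }y\in\R^d,\ u\in L^\circ\,.$$
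\end{lemma}
\begin{proof}
By continuity, it suffices to treat $u\in\inter L^\circ$ with $u\neq0$. Write $H=\nabla^2\psi$, $q=u^\top Hu$ and $\ell=1-\partial_u\psi$. Then $q$ is positive and bounded, and $\ell$ lies between two positive constants. Define the operator $\calL g=\tr(H^{-1}\nabla^2g)$. It satisfies $\calL\psi=d$ and, for positive $g$,
$$\calL\log g=\frac{\calL g}{g}-\frac{\nabla g^\top H^{-1}\nabla g}{g^2}\,.$$
Put $A=H^{-1/2}(\partial_uH)H^{-1/2}$. Differentiating $\log\det H=-\psi$ once and twice in the direction $u$ gives
$$\calL\ell=1-\ell\,,\qquad\calL q=\tr(A^2)-q\,.$$
By symmetry of third derivatives, $\nabla q=(\partial_uH)u$. Thus $\nabla q^\top H^{-1}\nabla q=|AH^{1/2}u|^2\leq q\tr(A^2)$. Also $\nabla\ell=-Hu$, so $\nabla\ell^\top H^{-1}\nabla\ell=q$. We obtain
$$\calL\log q\geq-1\,,\qquad\calL\log\ell=\frac1\ell-1-\frac q{\ell^2}\,.$$
For $\eta>0$, the function $G=\log q-\log\ell-\eta\psi$ tends to $-\infty$ at infinity, so it has a maximiser. At that point,
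$$0\geq\calL G\geq\frac q{\ell^2}-\frac1\ell-\eta d\,,$$
and hence $q/\ell\leq1+\eta d\sup\ell$ there. Comparing $G(y)$ with the maximum, we find for every $y$ that
$$\log\frac{q(y)}{\ell(y)}\leq\log(1+\eta d\sup\ell)+\eta\big(\psi(y)-\min\psi\big)\,.$$
Letting $\eta\to0$ gives $q\leq\ell$.
\end{proof}

\begin{lemma}\label{lem:I}
For $t\in(0,1)$, the integral $I(t)=\int_{\R^d}e^{-t\psi}$ satisfies
$$I(t)=\int_Le^{(1-t)\psi(\nabla\Phi(\alpha))}\dd\alpha\leq t^{-d}(2\pi)^{(1-t)d}\,.$$
\end{lemma}
\begin{proof}
The equality is the substitution $\alpha=\nabla\psi(y)$. For the inequality, we use a concavity property that also appears in \citet{fradelizi2016}. The map $(t,z)\mapsto t\psi(z/t)$ is convex, so by Pr\'ekopa's theorem
$$\gamma(t)=\log\int e^{-t\psi(z/t)}\dd z=d\log t+\log I(t)$$
is concave on $(0,\infty)$, with $\gamma(1)=0$. Integration by parts gives $\int\ip{y}{\nabla\psi}e^{-\psi}=d$. Together with Jensen's inequality and Proposition~\ref{prop:tools}(i), this yields
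$$\gamma'(1)=\int\big(\ip{y}{\nabla\psi}-\psi\big)e^{-\psi}\dd y=\int_L\Phi\geq-\log\int_Le^{-\Phi}\geq-d\log(2\pi)\,.$$
Therefore $\gamma(t)\leq(t-1)\gamma'(1)\leq(1-t)d\log(2\pi)$.
\end{proof}

\section{Proof of Theorem~\ref{thm:prior}}
A non-zero affine function that is non-negative on $L$ is positive at the interior point $0$, so it is a positive multiple of some $f_u$ with $u\in L^\circ$. It is thus enough to consider products $p=\prod_{t=1}^nf_{u_t}$.

For $\alpha\in\inter L$, the set $\calT(\alpha)$ is non-empty and bounded, so $0<Z(\alpha,\ee)<\infty$. If $f_u(\theta)\leq\lambda f_u(\alpha)$ for all $u\in L^\circ$, then $M(\theta)\subseteq\lambda M(\alpha)$ and $\calT(\theta)\subseteq\lambda\calT(\alpha)$. Rescaling the integral in \eqref{eq:w} then gives
\begin{equation}\label{eq:compare}
Z(\theta,\ee')\leq\kappa^dZ(\alpha,\ee)\qquad\text{whenever }\kappa\geq\max\big\{\sqrt\lambda,\ \lambda\sqrt{\ee/\ee'}\big\}\,.
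\end{equation}
In particular, $w$ is continuous on $\inter L$. We first bound the unnormalised mixture from below, and then bound the mass of $w$.

\begin{lemma}\label{lem:local}
Let $\alpha^\star$ maximise $p$ over $L$, let $\ee=d/(2n+d)$, and let $U=\{\theta\in\inter L\mid D(\theta)\leq\frac32(D(\alpha^\star)+\ee)\}$, where $D=0$ on $\partial L$. Then
$$\int_Up\,w\geq\big(18e(1+2n/d)\big)^{-d/2}\,p(\alpha^\star)\,.$$
\end{lemma}
\begin{proof}
Put $a=(1-\ee)\alpha^\star$, so that $f_u(a)=(1-\ee)f_u(\alpha^\star)+\ee$. Fix $T\in\calT(a)$. Let $\zeta$ have density $e^{-z^\top T^{-1}z/2}/Z_T$ on $M(a)/\sqrt\ee$, where $Z_T$ is the normalising constant, and set $\theta=a+\frac12\sqrt\ee\,\zeta$.

For $u\in L^\circ$, write $f_u(\theta)=f_u(a)(1+\xi)$. The variable $\xi$ is symmetric and $|\xi|\leq1/2$. By Proposition~\ref{prop:tools}(iii),
$$\E[\xi^2]\leq\frac{\ee\,u^\top Tu}{4f_u(a)^2}\leq\frac{\ee}{4f_u(a)}\,.$$
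By symmetry, $\E[\log(1+\xi)]=\frac12\E[\log(1-\xi^2)]\geq-\E[\xi^2]$. Hence
$$\E[\log f_u(\theta)]\geq\log f_u(a)-\frac{\ee}{f_u(a)}\geq\log\big(f_u(a)-\ee\big)=\log\big((1-\ee)f_u(\alpha^\star)\big)\,.$$
Summing over the factors of $p$ and using Jensen's inequality, we get
$$\E[p(\theta)]\geq(1-\ee)^np(\alpha^\star)\geq e^{-d/2}p(\alpha^\star)\,.$$

Since $\frac12f_u(a)\leq f_u(\theta)\leq\frac32f_u(a)$ for all $u\in L^\circ$, we have $\theta\in U$ and $D(\theta)\geq\ee/2$. By \eqref{eq:compare}, $1/w(\theta)\leq(3/\sqrt2)^dZ(a,\ee)$. The density of $\theta$ is at most $(2/\sqrt\ee)^d/Z_T$. Combining the two bounds,
$$\int_Up\,w\geq\Big(\frac{\ee}{18}\Big)^{d/2}\frac{Z_T}{Z(a,\ee)}\,\E[p(\theta)]\geq\Big(\frac{\ee}{18e}\Big)^{d/2}\frac{Z_T}{Z(a,\ee)}\,p(\alpha^\star)\,.$$
Taking the supremum over $T$ completes the proof.
\end{proof}

To control the truncation in \eqref{eq:w}, we use the universal barrier of \citet{nesterov1994},
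$$F(\alpha)=\log\int_{\R^d}e^{\ip\alpha y-h_L(y)}\dd y\,,\qquad\alpha\in\inter L\,.$$

\begin{lemma}\label{lem:barrier}
For $\alpha\in\inter L$ and $\ee>0$,
$$h_L(\nabla F(\alpha))\leq\frac{d+1}{D(\alpha)}\qquad\text{and}\qquad\frac1{Z(\alpha,\ee)}\leq15^d\det\big(\nabla^2\Phi(\alpha)+2\ee\nabla^2F(\alpha)\big)^{1/2}\,.$$
\end{lemma}
\begin{proof}
The body $K=(L-\alpha)^\circ$ has gauge $y\mapsto h_L(y)-\ip\alpha y$. The density proportional to $e^{\ip\alpha y-h_L(y)}$ is therefore that of $SY$, where $Y$ is uniform on $K$ and $S$ is an independent Gamma$(d+1,1)$ variable. Consequently,
\begin{equation}\label{eq:F}
\nabla F(\alpha)=(d+1)\E[Y]\,,\qquad\nabla^2F(\alpha)=\Cov(SY)\succeq\E[S^2]\Cov(Y)\succeq d^2\Cov(Y)\,.
\end{equation}
Because $\alpha\in(1-D(\alpha))L$, each $y\in K$ satisfies $1\geq h_L(y)-\ip\alpha y\geq D(\alpha)h_L(y)$. Applying this to $y=\E[Y]$ proves the first claim.

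For the second, let $T=\nabla^2\Phi(\alpha)^{-1}$, which lies in $\calT(\alpha)$ by Lemma~\ref{lem:key}. Set
$$B=\{z\mid z^\top T^{-1}z\leq d\}\,,\qquad N=B\cap\big(M(\alpha)/\sqrt\ee\big)\,.$$
Then $N=-N$ and $Z(\alpha,\ee)\geq e^{-d/2}\vol(N)$. The polar $N^\circ$ is the convex hull of $B^\circ$, $\sqrt\ee K$ and $-\sqrt\ee K$. All three contain the origin, so $N^\circ\subseteq B^\circ+\sqrt\ee K-\sqrt\ee K$.

The uniform distribution on $B^\circ$ has covariance $T^{-1}/(d(d+2))$. Write $\Delta=\det(T^{-1}+2\ee\nabla^2F(\alpha))^{1/2}$. Lemma~\ref{lem:sum} and \eqref{eq:F} give $\vol(N^\circ)\leq(27/4)^d(2\pi e)^{d/2}d^{-d}\Delta$. By Proposition~\ref{prop:tools}(ii) and $d!\leq d^d$,
$$\frac1{Z(\alpha,\ee)}\leq e^{d/2}\frac{d!}{\pi^d}\vol(N^\circ)\leq\Big(\frac{27e\sqrt{2\pi}}{4\pi}\Big)^d\Delta\leq15^d\Delta\,.\qedhere$$
\end{proof}

\begin{lemma}\label{lem:mass}
For $j\geq0$, let $S_j=\{2^{-j-1}<D\leq2^{-j}\}$. Then $\int_{S_j}w\leq e^{5.8d}(d\,2^{-j-1})^{1/4}$, and $\int_Lw\leq e^{7.5d}$.
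\end{lemma}
\begin{proof}
Put $\Phi_j=\Phi+2^{1-j}F$. By Lemma~\ref{lem:barrier}, on $S_j$ we have
$$w\leq15^d(\det\nabla^2\Phi_j)^{1/2}\qquad\text{and}\qquad h_L(2^{1-j}\nabla F)\leq4(d+1)\leq8d\,.$$
Since $\nabla\psi$ takes values in $L$, we have $\psi(y+y')\leq\psi(y)+h_L(y')$. So $\psi(\nabla\Phi_j)\leq\psi(\nabla\Phi)+8d$ on $S_j$. By Cauchy--Schwarz and the equality in Lemma~\ref{lem:I},
$$\int_{S_j}e^{\psi(\nabla\Phi_j)/3}\leq e^{8d/3}\vol(S_j)^{1/2}I(1/3)^{1/2}\,.$$
The function $\Phi_j$ is strictly convex, so $\nabla\Phi_j$ is injective, and a change of variables gives
$$\int_{S_j}e^{-\psi(\nabla\Phi_j)/3}\det\nabla^2\Phi_j\leq I(1/3)\,.$$
The geometric mean of the last two integrands is $(\det\nabla^2\Phi_j)^{1/2}$. Applying Cauchy--Schwarz again, and then Lemma~\ref{lem:I}, we find
$$\int_{S_j}w\leq15^de^{4d/3}I(1/3)^{3/4}\vol(S_j)^{1/4}\leq\big(15\,e^{4/3}\,3^{3/4}\sqrt{2\pi}\big)^d\vol(S_j)^{1/4}\leq e^{5.8d}\vol(S_j)^{1/4}\,.$$
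Finally, $\vol(S_j)=(1-2^{-j-1})^d-(1-2^{-j})^d\leq d\,2^{-j-1}$, and $\sum_{j\geq0}(d\,2^{-j-1})^{1/4}\leq5.3\,d^{1/4}\leq e^{1.7d}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:prior}~(a)]
Let $\pi$ have density $w/\int_Lw$. Lemmas~\ref{lem:local} and~\ref{lem:mass} give
$$\Reg_n(\pi)\leq\frac d2\log\Big(1+\frac nd\Big)+\frac d2\log(36e)+7.5d\,,$$
and $\frac12\log(36e)<2.3$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:prior}~(b)]
Away from the boundary we use the untruncated weight
$$w_0(\alpha)=(2\pi)^{-d/2}\inf_{T\in\calT(\alpha)}(\det T)^{-1/2}\,.$$
Since $\det\nabla^2\Phi=e^{\psi(\nabla\Phi)}$, Lemmas~\ref{lem:key} and~\ref{lem:I} give $\int_Lw_0\leq(2\pi)^{-d/2}I(1/2)\leq2^d$. By Lemma~\ref{lem:mass}, there is $\sigma>0$, depending only on $d$ and $\eta$, such that
$$\tilde w=w_0+13^d\,w\,\mathbf 1_{\{D\leq3\sigma\}}\qquad\text{satisfies}\qquad\int_L\tilde w\leq2^de^{\eta/2}\,.$$
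Let $\pi_\eta$ have density proportional to $\tilde w$. It suffices to show that, for $n\geq n_0(d,\eta)$ and a maximiser $\alpha^\star$ of $p$,
\begin{equation}\label{eq:goal}
\int_Lp\,\tilde w\geq e^{-\eta/2}(d/n)^{d/2}p(\alpha^\star)\,.
\end{equation}

Suppose first that $D(\alpha^\star)<\sigma$. If $n\geq d$ and $d/(2n+d)\leq\sigma$, then the set $U$ of Lemma~\ref{lem:local} lies in $\{D\leq3\sigma\}$, and $18e(1+2n/d)\leq13^2n/d$. That lemma then gives \eqref{eq:goal}.

Now suppose that $D(\alpha^\star)\geq\sigma$. Then $\alpha^\star$ is an interior maximiser, so $\sum_tu_t/f_{u_t}(\alpha^\star)=0$. Taking the inner product with $\alpha^\star$ shows that $\sum_t1/f_{u_t}(\alpha^\star)=n$. Fix $T\in\calT(\alpha^\star)$ and write $\theta=\alpha^\star+\sqrt{d/n}\,T^{1/2}z$ with $|z|\leq n^{1/4}$. For all $u\in L^\circ$,
$$\Big|\frac{f_u(\theta)}{f_u(\alpha^\star)}-1\Big|\leq\frac{\sqrt{d/n}\,|z|}{\sqrt{f_u(\alpha^\star)}}\leq r:=n^{-1/4}\sqrt{d/\sigma}\,.$$
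Take $n$ large enough that $r<1$. Then $\theta\in\inter L$ and $w_0(\theta)\geq(1+r)^{-d/2}w_0(\alpha^\star)$.

The numbers $\xi_t=f_{u_t}(\theta)/f_{u_t}(\alpha^\star)-1$ sum to zero. Their squares sum to $z^\top Az$ for a matrix $A\succeq0$ with
$$\tr A=\frac dn\sum_{t=1}^n\frac{u_t^\top Tu_t}{f_{u_t}(\alpha^\star)^2}\leq\frac dn\sum_{t=1}^n\frac1{f_{u_t}(\alpha^\star)}=d\,.$$
As $\log(1+\xi)\geq\xi-\xi^2/(2(1-r))$ for $|\xi|\leq r$, we get $p(\theta)\geq p(\alpha^\star)e^{-z^\top Az/(2(1-r))}$. On each sphere centred at $0$, the average of $z^\top Az$ is at most $|z|^2$. Applying Jensen's inequality on these spheres, and then taking the supremum over $T$, gives
$$\int_Lp\,w_0\geq p(\alpha^\star)\Big(\frac dn\Big)^{d/2}\cdot\big(2\pi(1+r)\big)^{-d/2}\int_{|z|\leq n^{1/4}}e^{-|z|^2/(2(1-r))}\dd z\,.$$
The factor after the dot depends only on $n$, $d$ and $\sigma$, and tends to $1$ as $n\to\infty$. This proves \eqref{eq:goal}.
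\end{proof}

\section{Proof of Theorem~\ref{thm:regrow}}
We return to the betting set $L$ of \eqref{eq:L}.

\begin{proof}[Proof of Theorem~\ref{thm:regrow}~(a)]
By domination, the infimum in \eqref{eq: Rn-one} below may be restricted to coin-betting e-variables:
\begin{equation}\label{eq: Rn-one}
R_1=\inf_{\alpha\in L}\sup_{Q\in\calQ}\big(\GRO(Q)-\E_Q[\log E_\alpha]\big)\,.
\end{equation}
Fix $\alpha\in L$ and $s>0$. The supremum is at most $\log(1+s)$ if and only if $E_\beta\leq(1+s)E_\alpha$ on $\calX$ for all $\beta\in L$. Sufficiency follows from \eqref{eq:gro}. For necessity, take $Q=\delta_x$ with $x\neq\mu_0$; at $x=\mu_0$ the inequality is automatic. Now
$$(1+s)E_\alpha-E_\beta=s\,E_{\alpha+(\alpha-\beta)/s}\,,$$
which is non-negative on $\calX$ exactly when $\alpha+(\alpha-\beta)/s\in L$. This holds for all $\beta\in L$ exactly when $\alpha-L\subseteq s(L-\alpha)$. Minimising $s$ gives both claims.
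\end{proof}

The lower bounds use the standard link between redundancy and estimation; compare \citet{rissanen1984}.

\begin{lemma}\label{lem:lower}
Let $P\in\calP$ be finitely supported, with $P\neq\delta_{\mu_0}$. Let $\theta$ be an affine coordinate system on $L$, and write $Q_\theta=E_{\alpha(\theta)}\cdot P$. Suppose that, for all $\theta$ in a convex body $\Theta$ of such coordinates, an estimator $\hat\theta$ satisfies $\E_{Q_\theta^n}|\hat\theta-\theta|^2\leq v$. Then
$$R_n\geq\log\vol(\Theta)-\frac d2\log\frac{2\pi ev}{d}\,.$$
\end{lemma}
\begin{proof}
Each $Q_\theta$ is a probability measure with mean $\mu_0+\Cov_P(X)\alpha(\theta)$, so $Q_\theta\in\calQ$ for almost every $\theta$. Let $E\in\calE(\calP_n)$. Then $E\cdot P^n$ has mass at most $1$. Since $\GRO(Q_\theta)\geq\E_{Q_\theta}[\log E_{\alpha(\theta)}]$, the regret of $E$ against $Q_\theta$ is at least $\KL(Q_\theta^n\|E\cdot P^n)$. For $\theta$ uniform on $\Theta$, the average of this divergence is at least the mutual information between $\theta$ and the sample. The mutual information is at least $\ent(\theta)-\ent(\theta-\hat\theta)$, and $\ent(\theta-\hat\theta)\leq\frac d2\log(2\pi ev/d)$.
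\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:regrow}~(b)]
The upper bound follows from $R_n\leq\Reg_n(\pi)$ and Theorem~\ref{thm:prior}(a).

For the lower bound, choose affine coordinates $\theta$ in which the largest ellipsoid in $L$ is the unit ball $\Theta$. Take $u_i$ and $c_i$ from Proposition~\ref{prop:tools}(iv). Since $\alpha(u_i)\in\partial L$ and $\calX$ is compact, there is $x_i\in\calX$ with $E_{\alpha(u_i)}(x_i)=0$. The affine function $\theta\mapsto E_{\alpha(\theta)}(x_i)$ is non-zero, is non-negative on the unit ball, and vanishes at $u_i$. It therefore equals $\lambda_i(1-\ip{u_i}\theta)$ for some $\lambda_i>0$. In particular, the $x_i$ are distinct.

Set $P=\sum_i\frac{c_i}{d\lambda_i}\delta_{x_i}$, so that $Q_\theta$ gives mass $\frac{c_i}d(1-\ip{u_i}\theta)$ to $x_i$. These masses sum to $1$, that is, $\int E_\alpha\dd P=1$ for all $\alpha\in L$. Hence $P$ is a probability measure with mean $\mu_0$.

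The statistic taking the value $-d\,u_i$ at $x_i$ has mean $\theta$ under $Q_\theta$ and norm $d$. Its sample average thus has mean squared error at most $d^2/n$. The unit ball contains a cube of side $2/\sqrt d$, so Lemma~\ref{lem:lower} gives
$$R_n\geq\frac d2\log\frac{2n}{\pi ed^2}\geq\frac d2\log\frac n{d^2}-d\,.\qedhere$$
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:regrow}~(c)]
\emph{Simplex.} Let $P$ be the element of $\calP$ supported on the vertices. The measures $E_\alpha\cdot P$, $\alpha\in L$, are all the distributions on the vertices. Parametrise them by their first $d$ probabilities, so that $\vol(\Theta)=1/d!\geq d^{-d}$. Empirical frequencies have mean squared error at most $1/n$. Lemma~\ref{lem:lower} gives $R_n\geq\frac d2\log\frac{n}{2\pi ed}\geq\frac d2\log\frac nd-2d$.

\emph{Ball.} We may take $\mu_0=0$ and $\calX=L$ equal to the unit ball. Let $n\geq d^2$ and $b=\frac d2\log(n/d^2)+7d$. We show that $e^{-b}\max_LW_n$ is an e-variable. By \eqref{eq:gro}, its regret is at most $b$.

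Fix a law in $\calP_n$, and let $P_t$ be the conditional distribution of $X_t$ given the past. Put $\ee=d/(n+d)$. For $\theta\in\R^d$, not necessarily in $L$, define
$$g_\theta(x)=\max\{1+\ip\theta x,\ee\}\,,\qquad N_t(\theta)=\int g_\theta\dd P_t\,.$$
Let $\nu$ be the probability measure with density $e^{-d|\theta|^2/2}\,\big|1-|\theta|^2\big|^{-1/2}/c_d$. If $\theta\sim N(0,I_d/d)$, then $|\theta|$ has density at most $\sqrt d$, because chi densities are bounded by $1$. Using $|1-r^2|\geq|1-r|$ for $r\geq0$, we get
$$c_d\leq(2\pi/d)^{d/2}(1+4\sqrt d)\leq5\sqrt d\,(2\pi/d)^{d/2}\,.$$
The variable
$$V=\int\prod_{t=1}^n\frac{g_\theta(X_t)}{N_t(\theta)}\dd\nu(\theta)$$
has expectation $1$. It suffices to show that almost surely $V\geq e^{-b}W_n(\alpha)$ for all $\alpha\in L$.

Let $a=(1-\ee)\alpha$, and let $\rho$ be the Gaussian law with mean $a$ and covariance $\frac\ee{16}(I_d-aa^\top)$. Fix $x\in\calX$, and put $m=1+\ip ax\geq\ee$ and $r=\ee/m$. Under $\rho$, we have $1+\ip\theta x=m(1+\xi)$, where $\xi$ is a centred Gaussian with
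$$\E[\xi^2]\leq\frac{\ee(1-\ip ax^2)}{16m^2}\leq\frac r8\,.$$
Treating $\xi\geq-1/2$ and $\xi<-1/2$ separately shows that $\log\max\{1+\xi,r\}\geq\xi-\xi^2-16\xi^4/r$. The right-hand side has mean at least $-r/8-3r/4\geq-r$. Hence
\begin{equation}\label{eq:ball1}
\E_\rho[\log g_\theta(x)]\geq\log m-\ee/m\geq\log(m-\ee)=\log\big((1-\ee)E_\alpha(x)\big)\,.
\end{equation}
Also $\max\{1+\xi,r\}\leq(1+\xi/2)^2+r$, so $\E_\rho[g_\theta(x)]\leq1+\ip ax+2\ee$. Since $P_t$ has mean $0$,
\begin{equation}\label{eq:ball2}
\E_\rho[\log N_t(\theta)]\leq\log\E_\rho[N_t(\theta)]\leq2\ee\,.
\end{equation}

It remains to bound $\KL(\rho\|\nu)$. Write $\tau=1-|a|^2\geq\ee$, and note that $d\ee\leq1$. Then $\E_\rho|\theta|^2\leq17/16$, and
$$\ent(\rho)=\frac d2\log\frac{2\pi e\ee}{16}+\frac12\log\tau\,,\qquad\E_\rho\big|1-|\theta|^2\big|\leq\tau+\frac{\sqrt{\ee\tau}}2+\frac{d\ee}{16}\leq2d\tau\,.$$
By Jensen's inequality and $1/(d\ee)\leq2n/d^2$,
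\begin{align*}
\KL(\rho\|\nu)&\leq-\ent(\rho)+\frac{17d}{32}+\frac12\log(2d\tau)+\log c_d\\
&\leq\frac d2\log\frac{16}{d\ee}+\frac d{32}+\log(5\sqrt2\,d)\leq\frac d2\log\frac n{d^2}+4d\,.
\end{align*}
Finally, the Donsker--Varadhan inequality, \eqref{eq:ball1} and \eqref{eq:ball2} give
$$\log V\geq\log W_n(\alpha)+n\log(1-\ee)-2n\ee-\KL(\rho\|\nu)\geq\log W_n(\alpha)-b\,,$$
because $n\log(1-\ee)\geq-d$ and $n\ee\leq d$.
\end{proof}

\end{document}
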